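# Conditional Path Analysis for Discrete Variables: A Complete Criterion for Simpson's Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which causal diagrams allow Simpson's paradox in its classical form, where an association has one sign in every stratum of a contingency table and the opposite sign in the pooled table. The diagram may be any directed acyclic graph, with hidden nodes, any prescribed numbers of states and unrestricted probability tables. The criterion is necessary and sufficient, and it can be checked in linear time. It rests on a factorization of the conditional covariance into variance ratios, whose range of validity we also determine. The numbers of states matter only through whether certain nodes are binary. Two diagrams with the same observable conditional independencies may differ as to whether they allow the paradox.

## 1. Introduction

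In a linear causal model, the covariance of two variables $X$ and $Y$ can be read from the diagram by tracing paths (Wright, 1921). Peña (2020b) showed that, in a class of diagrams, conditioning on a set $Z$ multiplies this covariance by ratios of partial variances. The ratios are positive, so these diagrams exclude Simpson's paradox. His conditions are sufficient rather than necessary, and they concern linear Gaussian models.

The classical paradox, however, is about contingency tables (Yule, 1903; Simpson, 1951; Blyth, 1972): a treatment looks beneficial in every stratum and harmful overall. Pearl (2014) asks of any resolution of the paradox that it separate the scenarios where the reversal can appear from those where it cannot, and he illustrates the separation on small diagrams.

We carry out this separation for all diagrams. The linear theory does not transfer, for three reasons. The association may differ between strata, so a paradox requires a reversal in all of them at once, and there may be exponentially many. Causes may interact. Finally, the variance ratio identity fails at nodes with three or more states. As a consequence, two questions that are essentially the same for Gaussian variables have different answers. Theorem 1 characterizes when no stratum can disagree with the pooled table. Theorem 2, our main result, characterizes when the strata cannot unanimously reverse it.

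Several earlier works are close to ours. We take from Peña (2020b) the operation of conditioning a diagram and the idea of correcting by variance ratios. Peña (2020a) excludes the paradox from singly-connected Gaussian diagrams. For contingency tables, the standard sufficient conditions are that $Z$ be independent of one of $X$ and $Y$, either marginally or given the other (Whittemore, 1978; Samuels, 1993). Cox and Wermuth (2003) and Jiang et al. (2015) give sufficient conditions for more general distributions, and VanderWeele and Robins (2009) derive signs of conditional covariances from monotonicity assumptions. Allen and O'Donnell (2014) give a product formula for conditional covariances in binary trees. Hovhannisyan and Allahverdyan (2024) find that binary and ternary common causes behave differently with respect to the paradox. To our knowledge, no necessary and sufficient condition on a general diagram was known for discrete variables.

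Section 2 develops the factorization, and Section 3 gives the criterion for the paradox. Section 4 discusses scope and open questions. All proofs are in the appendix.

## 2. Conditional Path Analysis

Let $G$ be a directed acyclic graph. Each node has a prescribed finite set of at least two real states, and it is *binary* if it has exactly two. Let $\mathcal P(G)$ be the set of strictly positive distributions of the form $\prod_V p(v\mid pa(v))$. Fix distinct nodes $X,Y$ and a set $Z$ that contains neither. It is irrelevant whether the other nodes are observed. In particular, a bidirected edge is represented by a hidden common parent.

We write $An_G(S)$ for the ancestors of $S$, including $S$. An interior node of a path is a *collider* if both of its edges point into it. A *trek* is a path without colliders. Its *root* is its unique node with no incoming edge on the path. We write $X\not\perp Y\mid Z$ if some path from $X$ to $Y$ has all its colliders in $An_G(Z)$ and all its non-colliders outside $Z$. Thus $X\not\perp Y\mid\emptyset$ means that a trek joins $X$ and $Y$.

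Association is measured by the covariance. For binary $X$ and $Y$, its sign is that of the risk difference, the log risk ratio and the log odds ratio.

Two singly-connected examples show what changes without linearity. First, take $X\to Y\leftarrow W$ with states $\pm1$, uniform $X$ and $W$, and $E[Y\mid x,w]=xw/2$. Then $cov(X,Y)=0$, whereas $cov(X,Y\mid w)=w/2$.

Second, let $R\in\{1,2,3\}$ be the only parent of $X,Y,W\in\{0,1\}$, with the following tables.

| $r$ | $p(r)$ | $p(X{=}1\mid r)$ | $p(Y{=}1\mid r)$ | $p(W{=}1\mid r)$ |
|---|---|---|---|---|
| 1 | 0.10 | 0.1 | 0.1 | 0.5 |
| 2 | 0.45 | 0.5 | 0.9 | 1 |
| 3 | 0.45 | 0.9 | 0.5 | 0 |

Here $cov(X,Y)=-0.0036$, whereas $cov(X,Y\mid w)=0.0288$ for both values of $w$. A small perturbation makes the distribution positive and keeps the signs.

### 2.1. The Factorization

Following Peña (2020b), replace each edge $W\to V$ with $W\in Z$ by an edge $W_V\to V$, where $W_V$ is a new node with the states of $W$. Then delete the nodes that are not ancestors of $X$, $Y$ or $Z$. We call the result the *conditional diagram* $H$. The nodes of $Z$ are its *sinks*, the remaining new nodes are its *sources*, and $Z^*$ denotes the set of sinks and sources.

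Given $p\in\mathcal P(G)$, let $q$ be the distribution over $H$ with the same tables and uniform sources. Then $p(x,y\mid z)=q(x,y\mid z^*)$, where $z^*$ extends $z$ by giving each source the value of its original.

To *cut* $H$ at a node $R$ is to delete the edges out of $R$. A node $R\notin Z^*$ is a **pivot** of $W\in Z^*$ if, after cutting $H$ at $R$, the nodes of $\{X,Y,W\}\setminus\{R\}$ lie in different connected components. Components ignore edge directions, and $R$ may be $X$ or $Y$.

**Theorem 1.** *Suppose that $X\not\perp Y\mid\emptyset$. The following are equivalent.*

*(a) For every $p\in\mathcal P(G)$ and every $z$, the signs of $cov(X,Y\mid z)$ and $cov(X,Y)$ are equal.*

*(b) No trek between $X$ and $Y$ in $G$ contains a node of $Z$, and every node of $Z^*$ in the component of $X$ in $H$ has a binary pivot.*

*In that case, list these nodes in any order as $W_1,\dots,W_n$, and let $w_j$ be the value of $W_j$ in $z^*$. Let $R_j$ be a binary pivot of $W_j$, and let $T$ be the root of a trek between $X$ and $Y$. Then*

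$$
cov_p(X,Y\mid z)=cov_p(X,Y)\,\frac{var_q(T)}{var_p(T)}\prod_{j=1}^n\frac{var_q(R_j\mid w_{1:j})}{var_q(R_j\mid w_{1:j-1})}.\tag{1}
$$

The first ratio compensates for making the sources uniform. It equals 1 when $Z$ contains no ancestor of $X$ or $Y$. Since (1) implies (a), a correction by positive factors is valid in no other diagram.

### 2.2. Examples

Take $X\leftarrow R\to Y$ with $X\leftarrow U\to R$ and $R\to W$, and let $Z=\{W\}$. This is the first of two diagrams that Peña (2020b, Figure 6) presents as beyond his theorems. Cutting at $R$ separates $X$, $Y$ and $W$. So, for binary $R$,

$$cov(X,Y\mid w)=cov(X,Y)\,\frac{var(R\mid w)}{var(R)}.$$

Conditioning may also open a path with a collider without spoiling the factorization. In $X\to V\to Y\to W$ with $V\leftarrow U\to Y$, conditioning on $W$ opens $X\to V\leftarrow U\to Y$. Still, $Y$ is a pivot of $W$, and (1) holds if $Y$ is binary.

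## 3. Simpson's Paradox

We say that *Simpson's paradox can occur* if some $p\in\mathcal P(G)$ satisfies

$$cov(X,Y)\cdot cov(X,Y\mid z)<0\quad\text{for all } z.$$

This is impossible if $X$ and $Y$ are separated by $\emptyset$ or by $Z$, so we exclude these cases.

### 3.1. Main Contribution

A node $W\in Z^*$ is **central** if $X$, $Y$ and $W$ have a common ancestor in $H$. Let $I$ be the set of sinks that are not central.

**Theorem 2.** *Suppose that $X\not\perp Y\mid\emptyset$ and $X\not\perp Y\mid Z$. Simpson's paradox is impossible if and only if the following conditions hold.*

- **(C1)** *No trek between $X$ and $Y$ in $G$ contains a node of $Z$.*
- **(C2)** *Every central node has a binary pivot.*
- **(C3)** *No component of the subgraph of $H$ induced by $An_H(I)$ meets both $An_H(X)$ and $An_H(Y)$.*

*Under these conditions, a strict sign shared by all the covariances $cov(X,Y\mid z)$ is also the sign of $cov(X,Y)$.*

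**Theorem 3.** *The conjunction of (C1)–(C3), as well as condition (b) of Theorem 1, can be decided in time linear in the size of $G$.*

The numbers of states enter Theorem 2 only through the word "binary" in (C2). This gives the following version for the usual nonparametric reading of a diagram.

**Corollary 4.** *In the setting of Theorem 2, let $X$ and $Y$ be binary. The paradox is impossible for all numbers of states of the other nodes if and only if (C1) and (C3) hold and every central node has $X$ or $Y$ as a pivot.*

We also obtain the exact discrete counterpart of the result of Peña (2020a) for comparing strata with the pooled table.

**Corollary 5.** *In the setting of Theorem 2, let $G$ be singly-connected. The paradox can occur if and only if the path from some central node first meets the trek between $X$ and $Y$ at a node with at least three states.*

### 3.2. Examples

Whenever a condition fails, the proof finds a subgraph of one of five kinds that produces the paradox. Here is a small instance of each, with $Z=\{W\}$.

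| Mechanism | Diagram | Lemma |
|---|---|---|
| A collider is opened | $X\to Y$, $\;X\to W\leftarrow Y$ | 11 |
| A trek is blocked | $X\to Y$, $\;X\leftarrow W\to Y$ | 12 |
| A node has three states | $X\to R\to Y$, $\;R\to W$, $\;R$ not binary | 13 |
| A loop returns to the trek | $X\to R\to Y$, $\;R\to W$, $\;R\leftarrow U\to W$ | 14 |
| Two treks are rescaled unevenly | $X\to Y$, $\;X\to R\to Y$, $\;R\to W$ | 15 |

The first two are the familiar explanations of the paradox. In the last three diagrams, conditioning neither opens nor closes any path between $X$ and $Y$. The fourth is the other diagram in Figure 6 of Peña (2020b), and it allows the paradox even when every node is binary.

Next, take $X\to Y\to W_1\to W_2$ with a hidden node $U$ and $Y\leftarrow U\to W_2$. This is the diagram of Verma and Pearl (1990). Let $Y$ be binary and $Z=\{W_1,W_2\}$. Condition (C1) holds, the only central node is $W_1$, and $Y$ is its pivot. No ancestor of $W_2$ in $H$ is an ancestor of $X$. Hence the paradox is impossible, however many states $U$ has.

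The only separation among the four observed nodes is $X\perp W_1\mid Y$. So the classical conditions remove neither member of $Z$ in the presence of the other. Now delete $U$ and add $X\to W_2\leftarrow Y$. The observed separations stay the same, but (C2) fails and the paradox can occur. Therefore, no criterion based only on the conditional independencies among the observed variables can be complete.

## 4. Discussion

Theorem 2 shows that a diagram protects against the paradox through just two devices. One is averaging over a variable that is independent of $X$ or of $Y$. The other is a variance ratio at a binary node. The last example shows why they must be applied in the conditional diagram. Read in reverse, the theorem says what an observed paradox refutes: every diagram that satisfies (C1)–(C3). In particular, it can certify that a hidden node has at least three states.

Finiteness is used only to write sums. The same proofs apply to bounded variables whose tables are densities bounded away from zero and infinity, with continuous nodes counting as non-binary. Baseline covariates can also be held fixed throughout. If a set $S$ contains its own ancestors and is disjoint from $Z\cup\{X,Y\}$, then the theorems apply within each stratum of $S$ after deleting $S$ from $G$.

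We have not characterized reversals between two arbitrary non-empty conditioning sets. Nor have we treated reversals of a summary such as the Mantel–Haenszel odds ratio, which can occur without the strata being unanimous.

## Appendix: Proofs

For a path or tree $\pi$, we write $\pi[A,B]$ for its section from $A$ to $B$, and we denote concatenation by $+$. We use two facts throughout. Two directed paths from the same node form a trek from their last common node onward. Also, no node of $Z^*$ is interior to a trek in $H$.

Let $K=An_G(X)\cap An_G(Y)$. An *exit* is a node of $K$ that is $X$, or $Y$, or a parent of a node of $An_G(X,Y)\setminus K$. We assume from now on that $X\not\perp Y\mid\emptyset$.

### Sufficiency

The first lemma is the binary form of Lemmas 5 and 6 of Peña (2020b).

**Lemma 6.** *Let $R$ be binary, and let the sets of variables $\mathcal X\ni X$, $\mathcal Y\ni Y$ and $\mathcal W$ be mutually independent given $R$. We allow $X=R$ or $Y=R$. Let $e$ assign values to some members of these sets other than $X,Y,R$, and let $w$ assign values to further members of $\mathcal W$. Then*

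$$cov(X,Y\mid e,w)=cov(X,Y\mid e)\,\frac{var(R\mid e,w)}{var(R\mid e)}.$$

*In particular, this holds under $q$ if $R$ is a binary pivot of $W$, $w$ is a value of $W$, and $e$ concerns other nodes of $Z^*$.*

*Proof.* Since $R$ is binary, $E[X\mid R,e]=a+bR$ and $E[Y\mid R,e]=c+dR$. Adding $w$ changes neither expression, and $X$ and $Y$ are conditionally independent in both cases. So the two covariances are $bd\,var(R\mid e,w)$ and $bd\,var(R\mid e)$.

For the last claim, cut $H$ at $R$. Apart from $R$, each table involves nodes of only one component. So the components are mutually independent given $R$. ∎

**Lemma 7.** *Assume (C1). Suppose that a source $W\in An_H(X,Y)$ has a pivot $R$. Then $W$ is an ancestor of $R$, every trek between $X$ and $Y$ has root $R$, and $R$ is the only exit. Moreover, $An_G(X)\setminus K$, $An_G(Y)\setminus K$ and $K\setminus\{R\}$ are mutually independent given $R$ under $p$.*

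*Proof.* Take a directed path from $W$ to, say, $Y$. It contains $R$, because either $R=Y$ or the cut separates $W$ from $Y$. So $W$ is an ancestor of $R$ and stays connected to $R$ after the cut.

By (C1), every trek between $X$ and $Y$ lies in $H$. If one had an edge into $R$, its section on that side of $R$ would survive the cut. It would connect $W$ to a node of $\{X,Y\}\setminus\{R\}$, which is impossible. Hence $R$ is the root.

Every exit $U$ has a directed path to $X$ or to $Y$ that meets $K$ only in $U$. Together with a directed path from $U$ to the other endpoint, this is a trek with root $U$. Hence $U=R$. Thus every table in $An_G(X,Y)$ involves, apart from $R$, only one of the three sets. ∎

**Lemma 8.** *Assume (C1)–(C3). If $cov(X,Y\mid z)>0$ for all $z$, then $cov(X,Y)>0$. The same holds with both signs reversed.*

*Proof.* Replacing $Y$ by $-Y$ reduces the second claim to the first. Let $M=Z\cap An_G(X,Y)$.

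*Step 1: from $Z$ to $M$.* Let $z'$ be the values of the sources in $z^*$. For $S\subseteq Z$, put

$$g_S(z)=cov_q(X,Y\mid z',z_S).$$

Then $g_Z(z)=cov_p(X,Y\mid z)$. Summing out the nodes outside $An_G(X,Y)$ shows that $g_M(z)=cov_p(X,Y\mid z_M)$. By (C2) and Lemma 6, adding a central sink to $S$ or removing one preserves the sign of $g_S(z)$. So $g_I>0$ everywhere.

Let $I_X$ consist of the nodes of $I$ whose component in (C3) meets $An_H(X)$, and let $I_Y=I\setminus I_X$. In $H$, the set $I_X$ shares no ancestor with $I_Y\cup\{Y\}$, and $I_Y$ shares none with $I_X\cup\{X\}$. So, for $W\in S\subseteq I$, the node $W$ is independent of $X$ or of $Y$ given $z'$ and $S\setminus W$. The law of total covariance gives

$$g_{S\setminus W}(z)=\sum_w q(w\mid z',z_{S\setminus W})\;cov_q(X,Y\mid z',z_{S\setminus W},w).$$

Suppose that $W$ is not an ancestor in $G$ of $X$, $Y$ or $S\setminus W$. Then the sources of $W$ are not ancestors of $X$, $Y$ or $S$. We may therefore reset their values to $w$ in each term. This makes $g_{S\setminus W}(z)$ an average of values of $g_S$.

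Removing the nodes of $I\setminus M$ in reverse topological order of $G$ meets this requirement at every step. Hence $g_{I\cap M}>0$ everywhere. Adding the central sinks of $M$ gives $g_M>0$ everywhere.

*Step 2: from $M$ to $\emptyset$.* Let $M_X$ and $M_Y$ be the nodes of $M\setminus K$ that are ancestors in $G$ of $X$ and of $Y$, respectively. No $W\in M_X$ shares an ancestor with $Y$. Otherwise, take directed paths from that ancestor to $Y$, and through $W$ to $X$. Their last common node precedes $W$, so a trek contains $W$, contrary to (C1).

Hence $M_X$ is independent of $(Y,M_Y)$ and, symmetrically, $M_Y$ is independent of $(X,M_X)$. Therefore

$$cov(X,Y)=E[cov(X,Y\mid M_X,M_Y)].$$

If $M\cap K=\emptyset$, we are done. Otherwise, a node of $Z$ has a directed path to the root of a trek between $X$ and $Y$. The trek avoids $Z$, so the last node of $Z$ on this path yields a central source. By (C2), Lemma 7 applies with a binary $R$. Lemma 6 then shows that $cov(X,Y\mid z_{M_X},z_{M_Y})$ has the sign of $cov(X,Y\mid z_M)$, which is positive. ∎

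### Necessity

It suffices to construct examples with fewer states than prescribed. Indeed, split the states of each node into consecutive blocks, generate the blocks from the smaller model, and choose a state uniformly within each block. All the covariances become those of the block means of $X$ and $Y$. Accordingly, **all nodes have states $\pm1$ below**, except for one node in Lemma 13. The covariance of two such nodes is four times the determinant of their $2\times2$ joint table.

We specify distributions on subgraphs. All other edges are ignored, and nodes left without parents are uniform unless stated otherwise. A subgraph of $H$ that has no source, or has only one node of $Z^*$, is also a subgraph of $G$.

In a *linear model*, $E[V\mid Pa(V)]=\sum_U\lambda_{UV}U$ with $|\lambda_{UV}|\le1/3$. Our subgraphs have at most two parents per node, so this defines a positive distribution. Every variable has mean 0 and variance 1, and the residuals are uncorrelated. By Wright's rule, the covariance $\sigma_{UV}$ is the sum of the weights of the treks between $U$ and $V$. Here, the weight of a path is the product of its coefficients.

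**Lemma 9.** *Suppose that some $p\in\mathcal P(G)$ has $cov(X,Y)=0$, while all the $cov(X,Y\mid z)$ have the same strict sign. Then the paradox can occur.*

*Proof.* Fix the tables of the nodes in $K$. A free entry of any other table affects at most one of $E[X]$ and $E[Y]$. So $E[XY]-E[X]E[Y]$ is affine in each such entry, and it is therefore a harmonic polynomial in these entries.

The polynomial is not zero. To see this, let $T$ be the last node of $K$ in a topological order. Directed paths from $T$ to $X$ and to $Y$ contain no other node of $K$. Letting their nodes copy $T$ gives the value $var(T)>0$.

By the mean value property, a non-zero harmonic polynomial takes both signs arbitrarily near each of its zeros. A small enough perturbation keeps the signs in the strata. ∎

The next lemma adapts a rerouting argument from the completeness proofs for d-separation (Geiger and Pearl, 1990; Meek, 1995).

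Let $\Theta$ be the disjoint union of two node sets $\Theta_1$ and $\Theta_2$. An *ear* is a path from $\Theta_1$ to $\Theta_2$ with interior outside $\Theta$, together with an *opener* for each collider. An opener is a directed path, possibly of length zero, from the collider to $Z$. The openers must avoid $\Theta$ and each other, and must meet the path only at their own colliders.

**Lemma 10.** *Let $F$ be a subgraph of $H$ in which every node has a directed path to $\Theta\cup Z$. If $F$ connects $\Theta_1$ to $\Theta_2$, then $F$ contains an ear.*

*Proof.* Choose a path from $\Theta_1$ to $\Theta_2$ with interior outside $\Theta$, and a directed path $d_C$ from each collider $C$ to $\Theta\cup Z$. Minimize first the number of colliders and then the total length of the $d_C$. In particular, $d_C$ can meet $\Theta$ only at its end.

Suppose that $d_C$ returns to the path, first at $V$. Replace the section between $C$ and $V$ by $d_C[C,V]$. Then $C$ is no longer a collider. The only possible new collider is $V$, which can use the shorter remainder of $d_C$. This contradicts minimality.

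If $d_C$ ends in $\Theta$, join it to the section from $C$ to the opposite part of $\Theta$. This gives fewer colliders, so it cannot happen.

Finally, suppose that $d_C$ meets $d_{C'}$, first at $V$. Replacing the section between $C$ and $C'$ by $C\to\dots\to V\leftarrow\dots\leftarrow C'$ again gives fewer colliders. ∎

A *comb* is an ear from $\{X\}$ to $\{Y\}$ with at least one collider.

**Lemma 11.** *If $H$ contains a comb, then the paradox can occur.*

*Proof.* Use the linear model on the comb with all coefficients equal to $\lambda=1/3$. The comb has no trek between $X$ and $Y$, so $\sigma_{XY}=0$.

Fix $z$, and sum out the colliders and openers. Up to a positive constant, the table $p(x,y\mid z)$ is a product of $2\times2$ matrices, one for each pair of consecutive non-colliders of the path, endpoints included.

An adjacent pair gives the matrix $(1+\lambda uv)_{u,v}$, with determinant $4\lambda$. A pair separated by a collider gives $(1+m(u+v))_{u,v}$, where $m$ is plus or minus a power of $\lambda$. Its determinant is $-4m^2$. With $k$ colliders, $cov(X,Y\mid z)$ therefore has sign $(-1)^k$ for every $z$. Apply Lemma 9. ∎

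**Lemma 12.** *If $X\not\perp Y\mid Z$ and (C1) fails, then the paradox can occur.*

*Proof.* A path witnessing $X\not\perp Y\mid Z$ lies in $H$. So $H$ has an ear from $X$ to $Y$ by Lemma 10. If every trek between $X$ and $Y$ meets $Z$, this ear is a comb and Lemma 11 applies.

Otherwise, choose such a trek $\tau$ that avoids $Z$ and whose root $T$ is as late as possible in a topological order. Its nodes other than $T$ form an $X$-side and a $Y$-side. We claim that $G$ has a path $\varepsilon$ through $Z$, with ends $A,B$ on $\tau$ and interior outside $\tau$, such that $\tau[X,A]+\varepsilon+\tau[B,Y]$ is a trek.

First suppose that a node of the $Y$-side has a directed path to $X$. Let $B$ be the last node of the $Y$-side on this path, and $A$ the next node of $\tau$ on it. By acyclicity, $A$ is on the $X$-side. The section $\varepsilon$ between them gives a trek with root $B$, which is later than $T$. So $\varepsilon$ meets $Z$. The same argument applies with the sides exchanged.

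In the remaining case, take a trek $\tau'$ between $X$ and $Y$ that meets $Z$. Let $\varepsilon$ be a section of it that meets $Z$ and runs between consecutive visits to $\tau$. Name its ends so that $A$ is nearer to $X$ on $\tau$. If $A$ were a collider of the concatenation, then both $A$ and $B$ would be on the $Y$-side of $\tau$. Neither would be an ancestor of $X$, so both would be on the $Y$-side of $\tau'$. Then $\varepsilon$ would be directed from $B$ to $A$, closing a directed cycle. Symmetrically, $B$ is not a collider. This proves the claim.

Use a linear model on $\tau\cup\varepsilon$ with small positive coefficients on $\tau$. Give $\varepsilon$ a weight equal to $-2$ times that of $\tau[A,B]$. Then $\sigma_{XY}<0$.

Fixing $z$ breaks $\varepsilon$ at a node of $Z$. After summing out the rest of its interior, the law of the nodes of $\tau$ is a product of positive functions of single nodes and one factor $1+v(\lambda_{UV}u+\mu_V)$ per edge $U\to V$, for some constants $\mu_V$. Such a factor has determinant $4\lambda_{UV}>0$. Hence $cov(X,Y\mid z)>0$ for every $z$. ∎

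A *tripod* for $W\in Z^*$ is a subtree of $H$ that contains $X,Y,W$, has no other leaves, and has no node with two incoming edges. Every central node has one: take directed paths from a common ancestor, keep one incoming edge per node, and prune.

A tripod consists of three *legs* that run from a *center* $R$ to $X$, $Y$ and $W$. Any node of $Z^*$ in it is a leaf. So $W$ is its only such node, and $R\ne W$. The leg to $X$ or to $Y$ may have length zero.

**Lemma 13.** *If the center $R$ of a tripod has at least three states, then the paradox can occur.*

*Proof.* A tripod has no colliders, so we may generate a distribution on it outward from $R$. Give $R$ three states labelled $1,2,3$, and let the other nodes within each leg be equal. Put $f_r=E[X\mid R=r]$ and $h_r=E[Y\mid R=r]$, and arrange that

$$f_1<f_2<f_3,\qquad h_1<h_3<h_2.$$

If $R$ is $X$ or $Y$, the corresponding condition merely labels its states.

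Let $R$ have probabilities $\eta,\frac{1-\eta}2,\frac{1-\eta}2$. Let $W$ be uniform if $R=1$, equal to $1$ if $R=2$, and equal to $-1$ if $R=3$. In the two strata, $R$ is supported on $\{1,2\}$ and on $\{1,3\}$. Both conditional covariances are therefore positive. As $\eta\to0$, the marginal covariance tends to $(f_2-f_3)(h_2-h_3)/4<0$. Take $\eta$ small and perturb the tables to make them positive. ∎

**Lemma 14.** *Let a trek $\tau$ between $X$ and $Y$ in $H$ contain $P\to Q\to\dots\to R$, where $Q=R$ is allowed. Let $\omega$ be a path from $R$ to $Q$, or a cycle if $Q=R$, with interior outside $\tau$. Suppose that $\omega$ starts with an edge out of $R$ and ends with an edge into $Q$. Suppose also that its colliders have disjoint openers that otherwise avoid $\tau\cup\omega$. Then the paradox can occur.*

*Proof.* By symmetry, let $\tau$ continue from $R$ toward $Y$. By acyclicity, $\omega$ has colliders $C_1,\dots,C_k$ with $k\ge1$. Let their openers end in $W_1,\dots,W_k$. Put $U_0=R$, and let $U_i$ be the root of the section from $C_i$ to the next collider, or to $Q$ if $i=k$.

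On the union of $\tau$, $\omega$ and the openers, choose the following conditional means.

- A node with one parent has half the value of that parent.
- Each of $Q,C_1,\dots,C_{k-1}$ has half the product of its two parents.
- The node $C_k$ has $L(1+L')/4$, where $L$ precedes it on $\omega$ and $L'$ follows it.

Given $U_0,\dots,U_k$, the $W_i$ are independent. Their means are positive multiples of $U_{i-1}U_i$ for $i<k$, and of $U_{k-1}(1+\theta U_k)$ for $i=k$, where $\theta>0$. Expand the product of their probabilities and average over $U_1,\dots,U_{k-1}$. Only the constant term and the term containing every $w_i$ survive. With $s=w_1\cdots w_k$, we get

$$p(z\mid R=r,U_k=u)\propto1+\kappa sr(1+\theta u),\qquad\kappa>0.$$

Moreover, $X$ and $U_k$ are independent and uniform, $E[R\mid X,U_k]=\alpha XU_k$ and $E[Y\mid R]=\beta R$, with $\alpha,\beta>0$. Thus

$$
p(x,y,z)\propto\frac14\sum_{u,r}(1+\alpha xur)(1+\beta ry)\big(1+\kappa sr(1+\theta u)\big)=1+\kappa s(\alpha\theta x+\beta y).
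$$

So $cov(X,Y)=0$, whereas $cov(X,Y\mid z)=-\kappa^2\alpha\beta\theta$ for every $z$. Apply Lemma 9. ∎

**Lemma 15.** *If a central node $W$ has no binary pivot, then the paradox can occur.*

*Proof.* Take a tripod $\Theta$ for $W$, with center $R$. By Lemma 13, we may assume that $R$ is binary, so it is not a pivot. If some tripod for $W$ with center $R$ has an edge into $R$, choose $\Theta$ to be one.

Cutting at $R$ breaks $\Theta$ into *pieces*, one for each leg of positive length. If a leg has an edge into $R$, then $R$ belongs to the piece of that leg. Otherwise $\{R\}$ is an additional piece.

Since $R$ is not a pivot, two nodes of $\{X,Y,W\}\setminus\{R\}$ remain connected after cutting $H$. By symmetry, let $Y$ be one of them. Apply Lemma 10 to the cut graph. It gives an ear $\varepsilon$ from a node $A$ in another piece to a node $B$ in the $Y$-piece. Any edge of $\varepsilon$ at $R$ points into $R$. Let

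$$\pi=\Theta[X,A]+\varepsilon+\Theta[B,Y].$$

The colliders of $\pi$ are those of $\varepsilon$ and possibly $A$ and $B$. If $B=R$, then $B$ is a collider. If $A=R$ lies in the $X$-piece, then $A$ is a collider.

*Case 1: $A$ lies in the additional piece $\{R\}$.* All edges of $\Theta$ point away from $R$, so neither $A$ nor $B$ is a collider. If $\varepsilon$ had no collider, then $\pi$ and the $W$-leg would form a tripod with an edge into its center $R$. This contradicts the choice of $\Theta$. So $\pi$ with its openers is a comb, and Lemma 11 applies.

*Case 2: $A$ lies in the $W$-piece and $B$ is a collider.* An edge of $\Theta[B,Y]$ points into $B$. Hence $\Theta$ is directed from $B$ to $R$, and from $R$ to $X$ and $W$. Apply Lemma 14 with $\tau=\Theta[X,Y]$, $Q=B$ and $\omega=\Theta[R,A]+\varepsilon$. If $A$ is a collider, its opener is $\Theta[A,W]$.

Outside these two cases, $\pi$ repeats no node. Two possibilities remain.

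*Case 3: $\pi$ has a collider.* At most one of $A$ and $B$ is a collider, since otherwise $\Theta[A,B]$ would be directed both ways. If $C\in\{A,B\}$ is one, then $\Theta[C,W]$ is directed, so $W$ is a sink. This path meets $\pi$ only in $C$ and avoids the openers of $\varepsilon$. We again have a comb.

*Case 4: $\pi$ is a trek.* Use a linear model on $\Theta\cup\varepsilon$ with non-zero coefficients. The only node of $Z^*$ in this subgraph is $W$. The law is invariant under changing all signs, so

$$p(x,y,w)=\tfrac18(1+\sigma_{XY}xy+\sigma_{XW}xw+\sigma_{YW}yw).$$

Hence $cov(X,Y\mid z)=\sigma_{XY}-\sigma_{XW}\sigma_{YW}$ for every $z$. By Lemma 9, it suffices to achieve $\sigma_{XY}=0$ and $\sigma_{XW}\sigma_{YW}\ne0$.

Let $\alpha,\beta,\gamma$ be the weights of $\Theta[R,A]$, $\Theta[R,B]$ and $\varepsilon$. The subgraph has one cycle. Wright's rule gives the following values up to non-zero factors, where a bracketed term is present only if it corresponds to a trek.

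| Piece of $A$ | $\sigma_{XY}$ | $\sigma_{XW}$ | $\sigma_{YW}$ |
|---|---|---|---|
| $X$ | $\alpha\beta+\gamma$ | $\alpha+[\beta\gamma]$ | $\beta+[\alpha\gamma]$ |
| $W$ | $\beta+\alpha\gamma$ | $\alpha+[\beta\gamma]$ | $\alpha\beta+[\gamma]$ |

In the first row, $A,B\ne R$. Take $\alpha,\beta$ small and $\gamma=-\alpha\beta$. The last two entries become $\alpha(1-[\beta^2])$ and $\beta(1-[\alpha^2])$, which are non-zero.

In the second row, $B\ne R$. Take $\gamma$ small and $\beta=-\alpha\gamma$. The last two entries become $\alpha(1-[\gamma^2])\neq0$ and $\gamma([1]-\alpha^2)$. If $A\ne R$, the latter is non-zero because $0<|\alpha|<1$. If $A=R$, the path from $Y$ to $W$ through $\varepsilon$ has a collider at $R$. So the bracket is absent and the entry is $-\gamma\neq0$. ∎

### Proofs of the Theorems

*Proof of Theorem 2.* Lemma 8 gives sufficiency and the last assertion. Lemmas 12 and 15 show that (C1) and (C2) are necessary.

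Suppose that (C3) fails for a component $\mathcal C$. Let $F$ be the union of $\mathcal C$, a directed path from $\mathcal C$ to $X$, and one from $\mathcal C$ to $Y$. By Lemma 10, $F$ has an ear from $X$ to $Y$. If this ear were a trek, its root would descend from a node of $\mathcal C$. That node would be a common ancestor of $X$, $Y$ and a member of $I$, contrary to the definition of $I$. So the ear is a comb, and Lemma 11 applies. ∎

*Proof of Theorem 1.* Assume (b). Nodes of $Z^*$ outside the component of $X$ are irrelevant. Adding $W_1,\dots,W_n$ one at a time with Lemma 6 gives

$$cov_p(X,Y\mid z)=cov_q(X,Y)\prod_{j=1}^n\frac{var_q(R_j\mid w_{1:j})}{var_q(R_j\mid w_{1:j-1})}.$$

It remains to show that $cov(X,Y)/var(T)$ is the same under $p$ and $q$. If no source lies in $An_H(X,Y)$, then $p$ and $q$ agree on $An_G(X,Y)$. Otherwise, Lemma 7 shows that $T$ is binary, is the only exit, and descends from every such source. Hence $Z\cap An_G(X,Y)\subseteq K$. Given $T$, the nodes $X$ and $Y$ are then independent and have the same laws under $p$ and $q$. So both covariances are the same multiple of the respective variance of $T$. This proves (1), and therefore (a).

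Conversely, assume (a). Some $p$ has $cov(X,Y)\neq0$, so $X\not\perp Y\mid Z$. The paradox is impossible, so (C1) and (C2) hold. Fix a trek $\tau$ between $X$ and $Y$. Let $N$ be the set of nodes of $Z^*$ in the component of $X$ that have no binary pivot. None of them is central. Suppose that $N\ne\emptyset$.

We claim that some node of $N$ shares an ancestor in $H$ with $X$ or $Y$. Suppose not. By connectedness, some edge leaves $An_H(N)$. Its tail $U$ is a common ancestor of some $W\in N$ and some sink $W'\notin N$. Let $R$ be a binary pivot of $W'$. It lies on $\tau$, so it is not a descendant of $U$. Then $W$ and $W'$ stay connected after cutting at $R$. This makes $R$ a pivot of $W$, a contradiction.

So take a trek in $H$ from some $W\in N$ to $X$ or $Y$, and stop it at its first node $Q$ on $\tau$. Since $W$ is not central, the last edge points into $Q$, and $Q$ is not the root of $\tau$. On the union of the two treks, give $Q$ half the product of its parents as its mean. Give every node with one parent half that parent as its mean. Then $cov(X,Y\mid z)=cw$ with $c>0$. This takes both signs, contrary to (a). Hence $N=\emptyset$. ∎

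*Proof of Theorem 3.* The graph $H$ has linear size. The central nodes are found, and (C3) is checked, by a constant number of graph searches.

To find pivots, form the undirected factor graph of $H$. It has a vertex for each node and for each table, and a table is adjacent to the nodes that it involves. Cutting $H$ at $R$ separates two other nodes exactly when deleting $R$ from the factor graph does.

Compute the biconnected blocks in linear time (Hopcroft and Tarjan, 1973), and form the forest that joins each block to its vertices. When $X,Y,W$ are connected, a node $R\notin Z^*$ is a pivot of $W$ exactly when it is the median of $X,Y,W$ in this forest. One traversal outward from the path between $X$ and $Y$ finds all the medians.

In place of (C1), use the following linear-time test.

- No node of $Z\cap An_G(X,Y)$ outside $K$ has an ancestor in $K$.
- If $Z$ meets $K$, then there is exactly one exit, and it is not in $Z$.

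Conditions (C1) and (C2) imply the test, by Lemma 7 and Step 2 of Lemma 8. Conversely, the test implies (C1). Its first part excludes from every trek the nodes of $Z$ outside $K$. If the exit is unique, it is the last node of $K$ on both directed parts of any trek. It is then the root and the only node of $K$ on the trek, so the second part excludes the nodes of $Z\cap K$.

The same substitution is valid for (b), because (b) implies (C2). ∎

*Proof of Corollary 5.* The unique path between $X$ and $Y$ is a trek that avoids $Z$. So (C1) holds. There is no comb, so (C3) holds by the proof of Theorem 2. Since $H$ is a forest, the only pivot of a central node is the center of its tripod, which is the node named in the corollary. ∎

## References

S. R. Allen and R. O'Donnell. Conditioning and Covariance on Caterpillars. arXiv:1407.4423, 2014.

C. R. Blyth. On Simpson's Paradox and the Sure-Thing Principle. *Journal of the American Statistical Association*, 67:364–366, 1972.

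D. R. Cox and N. Wermuth. A General Condition for Avoiding Effect Reversal after Marginalization. *Journal of the Royal Statistical Society B*, 65:937–941, 2003.

D. Geiger and J. Pearl. On the Logic of Causal Models. In *Uncertainty in Artificial Intelligence 4*, 1990.

J. Hopcroft and R. Tarjan. Efficient Algorithms for Graph Manipulation. *Communications of the ACM*, 16:372–378, 1973.

A. Hovhannisyan and A. E. Allahverdyan. Resolution of Simpson's Paradox via the Common Cause Principle. arXiv:2403.00957, 2024.

Z. Jiang, P. Ding and Z. Geng. Qualitative Evaluation of Associations by the Transitivity of the Association Signs. *Statistica Sinica*, 25, 2015. arXiv:1405.4258.

C. Meek. Strong Completeness and Faithfulness in Bayesian Networks. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 1995.

J. Pearl. Comment: Understanding Simpson's Paradox. *The American Statistician*, 68:8–13, 2014.

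J. M. Peña. Factorization of the Partial Covariance in Singly-Connected Path Diagrams. arXiv:2002.05226, 2020a.

J. M. Peña. Towards Conditional Path Analysis. arXiv:2012.11281, 2020b.

M. L. Samuels. Simpson's Paradox and Related Phenomena. *Journal of the American Statistical Association*, 88:81–88, 1993.

E. H. Simpson. The Interpretation of Interaction in Contingency Tables. *Journal of the Royal Statistical Society B*, 13:238–241, 1951.

T. J. VanderWeele and J. M. Robins. Minimal Sufficient Causation and Directed Acyclic Graphs. *The Annals of Statistics*, 37:1437–1465, 2009.

T. Verma and J. Pearl. Equivalence and Synthesis of Causal Models. In *Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence*, 1990.

A. S. Whittemore. Collapsibility of Multidimensional Contingency Tables. *Journal of the Royal Statistical Society B*, 40:328–340, 1978.

S. Wright. Correlation and Causation. *Journal of Agricultural Research*, 20:557–585, 1921.

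G. U. Yule. Notes on the Theory of Association of Attributes in Statistics. *Biometrika*, 2:121–134, 1903.
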